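# A Short Proof of Bounded $\epsilon$-Reachability for Deterministic and Transversal Linear Hybrid Automata

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kim, Mitra, and Kumar showed that the bounded reach set of a Deterministic and Transversal Linear Hybrid Automaton (DTLHA) can be over-approximated arbitrarily closely by sampling the executions from a small ball around its initial state. We give a short proof under the conventions used in their argument: the initial state is interior to its invariant set, and the switching boundary has a normal at each transition. The proof adds one term to the distance between two executions, after which a single Gronwall inequality holds before, during, and after a crossing. For rational data and an execution that stays in the interior of the state space, the same inequality yields a terminating algorithm that needs only finite precision.

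## I. Introduction

Hybrid automata describe systems whose differential equations change when the state passes from one region to another. Their safety analysis depends on reach sets, and exact reachability is undecidable even for very simple dynamics [3]. One therefore asks for an over-approximation with a prescribed error $\epsilon$. Kim, Mitra, and Kumar [1], [2] obtained one for automata with affine dynamics on polyhedral regions, a single initial state, a bounded horizon, and deterministic and transversal transitions. This paper gives a simpler proof of their main theorem, [1, Theorem 1].

### A. Related Work

The proof in [1] rests on eight lemmas. They treat sampling and continuity in one location, detect the exit from that location, enclose the exit state, and choose neighborhoods backward through the sequence of transitions.

The underlying fact, continuous dependence across transversal crossings, is classical and has two standard proofs. The first combines uniqueness with compactness of the solution set of a differential inclusion, as in Filippov [4]. The second shows that crossing times vary continuously and composes the resulting maps, as in Tavernini [5] and Lygeros et al. [6]. Along the second route, Burden et al. [7] use the implicit function theorem to obtain Lipschitz flows for a much larger class of vector fields. Burden, Libby, and Coogan [8] bound distances between executions through saltation matrices and location-dependent norms. Collins [9] studies computability of hybrid evolution and identifies tangential and corner contact as the obstructions.

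Thus neither Lipschitz dependence nor computability is claimed as a new phenomenon here. The contribution is the argument. Its device, a correction term that pays in advance for a coming interaction, is familiar from Glimm's work on conservation laws [10]. Enlarging one simulated execution by a sensitivity bound, as we do in Section IV, is also an established method [11], [12].

### B. Challenges and Contributions

Two nearby executions cross a switching boundary at different times. In between they follow different vector fields, so their relative velocity is not small, and Gronwall's inequality does not apply to their distance. We add a term that measures how far the lagging execution is from the boundary. By transversality, this term falls at least as fast as the distance can grow.

This gives (i) a proof of [1, Theorem 1] from Gronwall's inequality and the compactness of one curve, with no crossing-time maps, implicit function theorem, or limits of solutions, (ii) an initial radius proportional to $\epsilon$ for small $\epsilon$, and (iii) a finite precision algorithm with a proof of termination, for rational data and executions interior to the state space.

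Section II fixes the model, and Section III contains the whole proof of the theorem. Section IV gives the algorithm. Section V shows that the condition on the initial state cannot simply be dropped, and extends the theorem to certain corners.

## II. Preliminaries

We write $\|\cdot\|$ for the $\ell_\infty$-norm and its induced matrix norm, and $\mathcal B_r(p)$ for the closed ball of radius $r$ about $p$. The state space $\mathcal X\subset\mathbb R^n$ is a finite union of compact, full-dimensional polyhedral cells with disjoint interiors. Interiors of invariant sets are taken relative to $\mathcal X$.

**Definition 1.** A *Linear Hybrid Automaton (LHA)* has finitely many locations $l_i$. Each has a vector field $f_i(z)=A_iz+u_i$ and an *invariant set* $Inv_i$, which is a union of cells. The invariant sets cover $\mathcal X$ and have disjoint interiors. An *execution* is a continuous concatenation of a finite or infinite sequence of curves, each of which solves $\dot y=f_i(y)$ within $Inv_i$ for some $i$.

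An execution may stop early, and estimates are asserted only where it is defined. Put

$$L:=\max_i\|A_i\|,\qquad \bar v:=\max_i\Big(\|A_i\|\max_{z\in\mathcal X}\|z\|+\|u_i\|\Big).$$

Every execution has speed at most $\bar v$. We disregard the motionless case $\bar v=0$.

**Definition 2.** An execution $x$ makes a *discrete transition* from $l_i$ at time $\tau$ if it is interior to $Inv_i$ just before $\tau$ and $p=x(\tau)$ belongs to another invariant set. The transition is *deterministic* if there is only one such set, $Inv_j$. It is then *transversal* if the boundary of $Inv_i$ has an outward normal $\vec n$ at $p$ and

$$\langle\vec n,f_i(p)\rangle>0,\qquad\langle\vec n,f_j(p)\rangle>0. \tag{1}$$

Here an outward normal is a vector such that, near $p$, the function $\langle\vec n,z-p\rangle$ is nonpositive on $Inv_i$ and nonnegative on $Inv_j$.

As in [1, Definition 4], merely touching another invariant set counts as a transition.

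**Definition 3.** Fix $T>0$, an integer $N\ge1$, and a state $x_0$ interior to $Inv_0$. An LHA is a *DTLHA* for these data if it has an execution $x$ from $x_0$, defined up to $t_f:=\min\{T,\tau_N\}$, whose transitions in $[0,t_f]$ are all deterministic and transversal. Here $\tau_N$ is the time of the $N$-th transition, or $\infty$ if there is none.

The interior position of $x_0$ and this meaning of a normal are implicit in the proofs of Lemmas 4–6 of [1]. We return to both in Section V.

**Definition 4.** Let $\mathcal D_t(\mathcal P)$ be the set of states reached at time $t$ by executions starting in $\mathcal P$, and let $\mathcal R_{t_f}(\mathcal P):=\bigcup_{0\le t\le t_f}\mathcal D_t(\mathcal P)$. A *$\gamma$-approximation* of a set is a superset at Hausdorff distance at most $\gamma$ from it. A *bounded $\epsilon$-reach set* is an $\epsilon$-approximation of $\mathcal R_{t_f}(x_0)$.

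A *grid of period $h$* is a finite set $\Theta\subset[0,t_f]$ such that the intervals $[s,s+h]$, $s\in\Theta$, cover $[0,t_f]$. This allows both uniform sampling and sampling restarted at each transition. The two sampled sets to be compared are

$$\mathcal R_{t_f}(\mathcal B_\delta(x_0),\gamma):=\bigcup_{s\in\Theta}\big(\mathcal D_s(\mathcal B_\delta(x_0))+\mathcal B_\gamma(0)\big),$$

$$\mathcal R_{t_f}(x_0,\epsilon):=\bigcup_{s\in\Theta'}\mathcal B_\epsilon(x(s)),$$

where $\Theta$ is any grid of period $h$ and $\Theta'$ is any grid of period at most $\epsilon/(2\bar v)$.

## III. Bounded $\epsilon$-Reachability of a DTLHA

### A. Regular Balls Along the Execution

We first put the hypotheses in a form that is uniform along $x$.

**Definition 5.** A ball of radius $r$ is *regular* if either it meets just one invariant set, or it meets just two, $Inv_i$ and $Inv_j$, and there is an affine function $g(z)=\langle\vec n,z\rangle-b$ with $\|\vec n\|_1\le1$ such that, throughout the ball,

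$$g\le0\text{ on }Inv_i,\quad g\ge0\text{ on }Inv_j,\quad \langle\vec n,f_i\rangle\ge r,\quad\langle\vec n,f_j\rangle\ge r. \tag{2}$$

**Lemma 1.** *For a DTLHA there is an $r_0>0$ such that $\mathcal B_r(q)$ is regular whenever $0<r\le r_0$ and $q$ is within $r$ of $x([0,t_f])$.*

*Proof.* The execution $x$ is interior to an invariant set at time $0$ and, by (1), immediately after each transition. Hence every $p\in x([0,t_f])$ either lies in just one invariant set or is a transition state. Since the invariant sets are closed and the fields are continuous, in both cases some ball $\mathcal B_{r(p)}(p)$ is regular. Any smaller ball inside it that meets $\mathcal X$ is also regular. Cover the compact set $x([0,t_f])$ by finitely many open balls with centers $p$ and radii $r(p)/3$, and let $r_0$ be the least of these radii. Each $\mathcal B_r(q)$ in the statement then meets $\mathcal X$ and lies in some $\mathcal B_{r(p)}(p)$. ∎

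### B. Continuity Across a Discrete Transition

For $r>0$ put

$$\lambda:=\frac{2\bar v}{r},\qquad K_r:=(1+\lambda)\,e^{(1+\lambda)L/\lambda}.$$

**Lemma 2.** *If two executions $y,z$ stay in a regular ball of radius $r$ during $[a,t]$, and $t-a\le r/(2\bar v)$, then*

$$\|y(t)-z(t)\|\le K_r\|y(a)-z(a)\|.$$

*Proof.* Let $w:=\min\{g,0\}$, or $w:=0$ if the ball meets just one invariant set. Define

$$V:=\|y-z\|+\lambda\,|w(y)-w(z)|. \tag{3}$$

Since $w$ is $1$-Lipschitz, $V$ is a Lipschitz function of time and

$$\|y-z\|\le V\le(1+\lambda)\|y-z\|.$$

By (2), $g(y)$ and $g(z)$ increase at rate at least $r$, so each vanishes at most once. At almost every time we are therefore in one of two cases.

(i) *The executions are on the same side of $g=0$, or there is just one invariant set.* They follow the same field, so $\|\dot y-\dot z\|\le L\|y-z\|$. Locally in time, $w(y)-w(z)$ equals either $0$ or $\langle\vec n,y-z\rangle$. Thus $\dot V\le(1+\lambda)L\|y-z\|$.

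(ii) *They are on opposite sides,* say $g(y)<0<g(z)$. The second term of (3) is then $-\lambda g(y)$, so $\dot V\le2\bar v-\lambda r=0$.

In both cases $\dot V\le(1+\lambda)LV$. Gronwall's inequality gives $V(t)\le e^{(1+\lambda)L(t-a)}V(a)$, and $t-a\le1/\lambda$. ∎

### C. Over-approximation of the Reach Set

Applying Lemma 2 on consecutive time intervals proves [1, Theorem 1], with explicit parameters.

**Theorem 1.** *Given $\epsilon>0$ and a DTLHA in the sense of Definitions 2 and 3, there exist $\delta,\gamma>0$ such that, for every sampling period $0<h<\gamma/\bar v$, the set $\mathcal R_{t_f}(\mathcal B_\delta(x_0),\gamma)$ is a $\gamma$-approximation of $\mathcal R_{t_f}(\mathcal B_\delta(x_0))$ and*

$$\mathcal R_{t_f}(x_0)\subseteq\mathcal R_{t_f}(\mathcal B_\delta(x_0),\gamma)\subseteq\mathcal R_{t_f}(x_0,\epsilon). \tag{4}$$

*In particular, it is a bounded $\epsilon$-reach set. Every other $\gamma$-approximation of $\mathcal R_{t_f}(\mathcal B_\delta(x_0))$ satisfies (4) as well. One may take*

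$$\gamma=\frac\epsilon4,\qquad\delta=\frac1C\min\Big\{\frac{r_0}2,\frac\epsilon4\Big\},\qquad C=K_{r_0}^{\lceil2\bar vt_f/r_0\rceil}.$$

*Proof.* Let $y$ be an execution starting in $\mathcal B_\delta(x_0)$, and put $\Delta:=r_0/(2\bar v)$. Suppose that $k\Delta<t_f$ and $\|y-x\|\le K_{r_0}^k\delta$ on $[0,k\Delta]$, as is true for $k=0$. This bound is at most $r_0/2$, and each execution moves at most $r_0/2$ in time $\Delta$. Both therefore stay in $\mathcal B_{r_0}(x(k\Delta))$ until time $(k+1)\Delta$. This ball is regular by Lemma 1, so Lemma 2 gives the bound $K_{r_0}^{k+1}\delta$ up to that time. By induction,

$$\|y(t)-x(t)\|\le C\delta\le\epsilon/4\qquad(0\le t\le t_f). \tag{5}$$

Each $y(t)$ is within $\bar vh<\gamma$ of $y(s)$ for some $s\in\Theta$. Hence $\mathcal R_{t_f}(\mathcal B_\delta(x_0),\gamma)$ contains $\mathcal R_{t_f}(\mathcal B_\delta(x_0))$, and by construction it is a $\gamma$-approximation of that set.

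Any such approximation contains $\mathcal R_{t_f}(x_0)$. By (5), each of its points is within $\gamma+\epsilon/4=\epsilon/2$ of the compact set $x([0,t_f])$. Each point of that set is within $\epsilon/2$ of $x(s)$ for some $s\in\Theta'$. This proves (4). ∎

## IV. Computing a Bounded $\epsilon$-Reach Set

An algorithm is given neither $r_0$ nor $t_f$. It can find a suitable radius by halving, and it can tell when $t_f$ has passed by counting changes of location. In this section all data are rational, and $x([0,t_f])$ lies in the interior of $\mathcal X$ in $\mathbb R^n$. Lemmas 5 and 6 of [1] also require the latter condition.

### A. Finite Precision Calculations in a Regular Ball

The only transcendental quantities needed are an upper bound for $K_r$ and the flows

$$\phi_i(s,q):=e^{A_is}q+\int_0^se^{A_i\theta}u_i\,d\theta.$$

Their power series give these to any prescribed accuracy.

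**Lemma 3.** *For rational $r$ and $z$, one can decide whether $\mathcal B_r(z)$ is regular and contained in $\mathcal X$. If it is, then every $q$ with $\|q-z\|<r/2$ starts a unique execution of duration $r/(2\bar v)$. For rational $q$, its state at a rational time $s$ can be computed to any accuracy.*

*Proof.* Intersect the ball with each cell. This identifies the invariant sets that it meets, and the ball lies in $\mathcal X$ exactly when the volumes of the intersections add up to its own. It suffices to impose (2) at the vertices of these intersections and of the ball, so finding $(\vec n,b)$ is a linear program.

A curve from $q$ that follows the fields cannot leave the ball in time $r/(2\bar v)$. With one invariant set, the execution is $\phi_i(\cdot,q)$. With two, let $\sigma$ be the first time in $[0,s]$ at which $g(\phi_i(\sigma,q))\ge0$, or $\sigma=s$ if there is none. Then

$$y(s):=\phi_j\big(s-\sigma,\phi_i(\sigma,q)\big) \tag{6}$$

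defines an execution, because the parts $g<0$ and $g>0$ of the ball lie in the closed sets $Inv_i$ and $Inv_j$, respectively. Uniqueness follows from Lemma 2.

The function $g(\phi_i(\cdot,q))$ has slope at least $r$, so approximate values on a fine grid locate $\sigma$ to any accuracy. The derivative of the right side of (6) with respect to $\sigma$ is $e^{A_j(s-\sigma)}(f_i-f_j)(\phi_i(\sigma,q))$, which has norm at most $2\bar ve^{Ls}$. Hence $y(s)$ can also be computed to any accuracy. ∎

### B. Algorithm and Termination

**Algorithm 1.** Start with $r:=\epsilon/2$.

1. Choose a rational $K\ge K_r$ and set
$$h:=\frac r{4\bar v},\quad M:=\Big\lceil\frac Th\Big\rceil,\quad\rho:=\frac{r\min\{1,h\}}5,\quad\mu:=\frac\rho{MK^M}.$$
Initialize $(t,z,l,\mathtt{jump},S):=(0,x_0,l_0,0,\emptyset)$.
2. If $t\ge T$ or $\mathtt{jump}\ge N$, return $S$.
3. If $\mathcal B_r(z)$ is regular and contained in $\mathcal X$, add it to $S$. Otherwise halve $r$ and go to Step 1.
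4. For $s=h$ and $s=2h$, compute a rational $z_s$ within $\mu$ of the state reached from $z$ after time $s$. Choose an $s$ for which $\mathcal B_\rho(z_s)$ meets just one invariant set, and let $l'$ be its location.
5. If $l'\ne l$, increase $\mathtt{jump}$ by one. Set $(t,z,l):=(t+s,z_s,l')$ and go to Step 2.

**Theorem 2.** *For a DTLHA with rational data whose execution stays in the interior of $\mathcal X$ up to $t_f$, Algorithm 1 terminates and returns a bounded $\epsilon$-reach set.*

*Proof.* We first check that the choice in Step 4 exists. Both balls $\mathcal B_\rho(z_s)$ lie in $\mathcal B_r(z)$, since $r/2+\mu+\rho<r$. This settles the case of one invariant set. With two, $g$ increases by at least $rh$ between the exact states at times $h$ and $2h$. For one of these times, $|g(z_s)|\ge rh/2-\mu>\rho$, so $\mathcal B_\rho(z_s)$ lies strictly on one side of $g=0$.

For a fixed $r$ there are at most $M$ iterations. We claim that after $k$ of them:

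- (i) $\|z-x(t)\|\le kK^k\mu\le\rho$;
- (ii) $x(t)$ lies only in the invariant set of $l$;
- (iii) $\mathtt{jump}$ is the number of transitions of $x$ in $[0,t]$.

These hold for $k=0$. Suppose they hold and another iteration begins. Then $t<t_f$ by (iii). If Step 3 succeeds, $x$ stays in $\mathcal B_r(z)$ during $[t,t+2h]$, where we continue $x$ beyond $t_f$ by Lemma 3 if necessary. Lemma 2 bounds the new error by $K\cdot kK^k\mu+\mu\le(k+1)K^{k+1}\mu$. This gives (i), and the choice in Step 4 then gives (ii). In this ball a transition can occur only where $g=0$, and $g(x)$ is strictly increasing. So $[t,t+s]$ contains one transition if $l'\ne l$ and none otherwise, which gives (iii).

Every center tested in Step 3 is thus within $\rho\le r$ of $x([0,t_f])$. By Lemma 1 and the interior assumption, all tests succeed once $r$ is small enough. The algorithm therefore terminates.

At termination $t\ge t_f$, so $S$ contains $x([0,t_f])$. This set equals $\mathcal R_{t_f}(x_0)$ by the uniqueness in Lemma 3, applied at each step. Every point of $S$ is within $r+\rho\le\epsilon$ of it. ∎

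Theorem 2 of [1] concerns a different algorithm and asserts correctness provided that it finishes. We do not reanalyze that algorithm, and we make no claim that ours is faster.

## V. Examples and an Extension to Corners

### A. Two Examples

**Example 1.** Let $\mathcal X=[-1,1]$, with $f_0=c\in(0,1)$ on $[-1,0]$ and $f_1=1$ on $[0,1]$. Two executions a small distance $d$ apart on the left are $d/c$ apart once both have crossed, although $L=0$. Bounds built only from $e^{\|A_i\|t}$ therefore do not survive a crossing. The proof of [1, Lemma 8] applies the single-location estimate to balls centered on a switching boundary and leaves this effect untreated. Lemma 2 accounts for it, giving $K_c=1+2/c$ on $\mathcal B_c(0)$.

**Example 2.** Let $\mathcal X=[-1,1]^2$, with $f_0(\xi,\zeta)=(1,\xi)$ on the upper half and $f_1=(0,-1)$ on the lower half. Take $T=1/2$ and the boundary state $x_0=(0,0)$. The execution $x(t)=(t,t^2/2)$ makes no transition. For small $s>0$, the execution from $(-s,s^2/4)$ reaches $\zeta=0$ before time $s$ and then descends at unit speed. Thus (4) fails for $\epsilon=1/4$ and every $\delta>0$, so some condition on $x_0$ is necessary.

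### B. Transitions at Corners

At a corner there is no normal in the sense of Definition 2. The qualitative conclusion nevertheless holds under the following weaker form of transversality:

(C) There is an open convex cone $\Gamma$ containing $f_i(p)$ and $f_j(p)$ such that $p+\Gamma$ is disjoint from $Inv_i$ near $p$.

Condition (C) holds if (1) is satisfied by the outward normal of any hyperplane that locally supports $Inv_i$ at $p$. It also holds at a convex corner of $Inv_j$ when both fields point into its interior. The next proof is a direct form of the principle that forward uniqueness gives continuous dependence [4].

**Proposition 1.** *If transversality in Definition 3 is replaced by (C), Theorem 1 remains true, apart from its formula for $\delta$.*

*Proof.* Only the bound $\|y-x\|\le\epsilon/4$ in (5) is needed. Let $E(t)$ be the limit, as $\delta\downarrow0$, of the supremum of $\|y(s)-x(s)\|$ over $s\le t$ and executions $y$ from $\mathcal B_\delta(x_0)$. It suffices to show $E(t_f)=0$. The function $E$ is $2\bar v$-Lipschitz and $E(0)=0$, so it has a last zero $a\in[0,t_f]$. Suppose $a<t_f$, and put $p:=x(a)$ and $d:=\|y(a)-p\|$.

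Given a small ball about $p$, both executions stay in it on a fixed interval after $a$ whenever $d$ is small. If $p$ lies in just one invariant set, then $\|y(t)-x(t)\|\le e^{L(t-a)}d$ on that interval.

Otherwise $p$ is a transition state, because the calculation below with $y=x$ shows that $x$ enters the interior of $Inv_j$ immediately after each transition. Choose $c>0$ so that $\Gamma$ contains the closed $2c$-neighborhood of the segment from $f_i(p)$ to $f_j(p)$. In a small enough ball, all velocities, and hence their averages, are within $c$ of this segment. For $t-a>d/c$ it follows that

$$\frac{y(t)-p}{t-a}=\frac{y(t)-y(a)}{t-a}+\frac{y(a)-p}{t-a}\in\Gamma.$$

Thus $y$ follows $f_j$ after time $a+d/c$, and $x$ does so after time $a$. Consequently

$$\|y(t)-x(t)\|\le(1+2\bar v/c)\,e^{L(t-a)}d.$$

Since $E(a)=0$, in either case $E$ vanishes beyond $a$, a contradiction. ∎

## VI. Conclusion

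For a DTLHA started in the interior of an invariant set, bounded $\epsilon$-reachability follows from one differential inequality for the corrected distance (3). Its constants depend only on $L$, $\bar v$, and the radius of a regular ball. For rational data, regularity can be tested by linear programming, so the same estimate gives a terminating algorithm when the execution stays in the interior of the state space.
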